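\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\polya}{P\'{o}lya}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Zt}{\mathbb{Z}_{(2)}}

\title{Exact Inference for Optional \polya{} Tree\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Optional \polya{} Tree (OPT) is a prior on multivariate densities whose posterior is given by a finite recursion. For any $n\geq3$ samples in dimension $p$, this recursion visits at least $2^{p/3}$ regions, even with caching. We show that the exponential cost can be avoided without truncating the tree or approximating the posterior. Our algorithm, named Generating-Function Optional \polya{} Tree (GF-OPT), has expected running time $(np)^{O(\log(2+p/\log n))}$ whenever the probability of a region decays geometrically with its level, as it does under a bounded density. We also give a reduction from worst-case problems to OPT inference on uniform samples. Under the randomized exponential time hypothesis, it shows that our exponent is optimal up to a constant factor when $p$ is at most polynomial in $n$ and the parameters of the prior are part of the input.
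\end{abstract}

\section{Introduction}

Recursive partitioning is a natural way to estimate a multivariate density, because it can concentrate resolution on the places and coordinates where the data call for it. The Optional \polya{} Tree (OPT) of \citet{WongMa} turns this idea into a Bayesian model by adding random stopping and a random choice of splitting coordinate to the \polya{} tree \citep{Ferguson}. The partition has no depth limit, and yet the posterior can be evaluated by a finite recursion. This recursion is regarded as practical up to about ten dimensions \citep{AwayaMa}. In higher dimensions, OPT and related models are fitted approximately, by limited lookahead \citep{Jiang} or by sequential Monte Carlo \citep{Lu,AwayaMa}.

The time complexity of exact inference was studied by \citet[Theorem 4.1]{Jiang}. For $n$ samples in dimension $p$ they obtained $O(pn^{\log_{1/t}2p})$ when every cut divides the samples in proportions $t$ and $1-t$, $O(n^{2p-1})$ when the proportion is uniformly distributed, and $O(np^{n/c})$ when every cut splits off $c$ samples. They also proposed caching, so that each region is processed once. The same device underlies the algorithms for optimal dyadic decision trees of \citet{Blanchard} and \citet{HushPorter}, which handle at most $n(k+1)^p$ regions when each coordinate may be cut $k$ times. In one dimension, \citet{Hutter} gave an exact algorithm for infinite trees that generates a number of nodes proportional to $n$ for regular distributions.

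Two issues remain. 1) The three cases above idealize the counts. In a real sample, a few points can stay together through a long sequence of cuts, and in high dimension these sequences dominate the cost. 2) Caching does not remove this cost: the number of regions to be processed is exponential in $p$ for every sample of size at least three (Lemma~\ref{lem_exp}). To our knowledge, no exact algorithm with subexponential dependence on the dimension has been available.

In this paper we give such an algorithm. It sums over the long sequences of cuts by means of a generating function that factors over the coordinates. We analyze it on random samples, placing the assumptions on the sampling distribution instead of on the counts. The results are as follows, with logarithms to base 2 unless indicated otherwise.
\begin{enumerate}
\item If the probability of a region decays geometrically with its level, the expected cost of exact inference is
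\[
(np)^{O(\log(2+p/\log n))}.
\]
When $p$ is a power of $n$, this reduces the cost from at least $2^{p/3}$ to $2^{O(\log^2p)}$. For uniformly distributed splitting proportions the expected cost is $n\exp\{O(\sqrt{p\log(np)})\}$, in place of $O(n^{2p-1})$ (Theorem~\ref{thm_main}).
\item If $p$ is fixed and the density is bounded, an expected $O(n\log^{p-1}n)$ operations suffice (Proposition~\ref{prop_fixed}).
\item For $\log n\ll p\leq n^{O(1)}$, an exact algorithm with expected cost $n^{o(\log(p/\log n))}$ on uniform samples would give subexponential algorithms for 3-SAT (Corollary~\ref{cor_lower}). Here the parameters of the prior are part of the input, and they can be taken within $1/(np)$ of one half.
\end{enumerate}

The factorization rests on the classical rule that exponential generating functions multiply when words are interleaved \citep{FS}. The closest formula we know for random partitions is the multinomial sum of \citet{Scornet} for the probability that two points share a cell of a centered random tree. We need to treat any number of points, together with the branching that separates them. The lower bound uses ideas from the reductions for counting cliques and bicliques in random graphs of \citet{BBB}, \citet{Goldreich} and \citet{HS}. Its new ingredient is a congruence that recovers a biclique count from OPT marginal likelihoods.

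Section~\ref{sec_opt} recalls the model and the recursion. Section~\ref{sec_alg} develops the algorithm, and Section~\ref{sec_time} bounds its running time. Section~\ref{sec_lower} contains the lower bound, and Section~\ref{sec_disc} discusses what is left open.

\section{The OPT posterior and its recursion}
\label{sec_opt}

Let $\Omega=[0,1)^p$, with Lebesgue measure $\mu$. A \emph{region} $A$ is a product of half-open dyadic intervals, of lengths $2^{-k_1(A)},\ldots,2^{-k_p(A)}$. Its \emph{shape} is $(k_1(A),\ldots,k_p(A))$ and its \emph{level} is $k(A)=\sum_jk_j(A)$. Cutting $A$ at the midpoint of coordinate $j$ gives a lower half $A_1^j$ and an upper half $A_2^j$.

The OPT prior grows a tree from $\Omega$. A region of level $k$ is stopped with probability $\rho_k\in(0,1)$, and its mass is then spread uniformly. Otherwise it is cut along coordinate $j$ with probability $\lambda_j$, and the lower half receives a $\mathrm{Beta}(\alpha_k,\alpha_k)$ fraction of its mass. The self-similar prior of \citet[Example 4]{WongMa} has constant $\rho_k$, $\lambda_j=1/p$ and $\alpha_k=1/2$.

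Let $\bx=(x_1,\ldots,x_n)$ be the samples, $n\geq2$, and let $n(A)$ be the number of them in $A$. Write $\Phi(A)$ for the marginal likelihood of these samples conditional on $A$, and put $Z(A)=\mu(A)^{n(A)}\Phi(A)$. Thus $Z(\Omega)$ is the marginal likelihood of $\bx$. By \citet[Section 3]{WongMa}, for a region of level $k$,
\begin{equation}
\label{recursion}
Z(A)=\rho_k+\sum_{j=1}^p(1-\rho_k)\lambda_j\,w_k\big(n(A_1^j),n(A_2^j)\big)\,Z(A_1^j)Z(A_2^j),
\end{equation}
where $w_k(a,b)=2^{a+b}\,\mathrm{B}(\alpha_k+a,\alpha_k+b)/\mathrm{B}(\alpha_k,\alpha_k)$ and $\mathrm B$ is the beta function. The recursion ends with $Z(A)=1$ when $n(A)\leq1$. The posterior is again an OPT. Its probabilities of stopping at $A$ and of cutting $A$ along each coordinate are the $p+1$ terms of~(\ref{recursion}) divided by $Z(A)$, and its beta parameters are increased by the counts.

By \emph{exact inference} we mean computing $Z(\Omega)$ and growing a partition tree from these posterior probabilities. The tree may be drawn at random, or chosen by the top-down hierarchical maximum a posteriori rule of \citet{WongMa}. It is grown until each region is stopped or has at most one sample. Below a region of the latter kind, the partition has its prior distribution.

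We assume that no two samples tie in any coordinate. Let $L$ be the least integer such that, in each coordinate, the $n$ strings formed by the first $L$ binary digits are distinct. Then
\begin{equation}
\label{depth}
n(A)\geq2\quad\Longrightarrow\quad k_j(A)\leq L-1\ \text{ for all }j.
\end{equation}
Arithmetic operations, memory accesses and extraction of digits have unit cost. So does an evaluation of $w_k$, as in \citet{Jiang}. Bit complexity is discussed after Theorem~\ref{thm_main}.

Any direct evaluation of~(\ref{recursion}) visits every region with at least two samples, and there are always many of these.

\begin{lemma}
\label{lem_exp}
If $n\geq3$, at least $2^{p/3}$ regions contain two or more samples, and one of them has level at least $p/3$.
\end{lemma}

\begin{proof}
In each coordinate, two of $x_1,x_2,x_3$ have the same first digit. Hence some pair agrees in the first digit on a set $J$ of at least $p/3$ coordinates. For each subset of $J$, cutting once along each of its coordinates gives a different region containing that pair.
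\end{proof}

In particular, no sample can be divided in proportions $t$ and $1-t$ at every cut once $p>3\log_{1/t}n$. Without caching, small groups of samples cause trouble even in two dimensions. For uniform samples, each of the $p^k$ sequences of $k$ coordinates keeps $x_1$ and $x_2$ together with probability $2^{-k}$. The expected number of recursive calls is therefore at least $\sum_k(p/2)^k$, which is infinite for $p\geq2$.

\section{Acceleration of exact computation}
\label{sec_alg}

Call a cut \emph{idle} if it sends all the samples of a region to the same half. A tree on $m$ samples has at most $m-1$ cuts that are not idle. We will enumerate these cuts and sum over the idle ones algebraically.

Fix a region $A$ whose set of samples $S$ has size $m\geq2$. For $U\subseteq S$ with $|U|\geq2$, define $c_j(U)$ so that the longest common binary prefix of the $j$-th coordinates of $U$ has length $k_j(A)+c_j(U)$. Then $0\leq c_j(U)\leq L-1$. The digit following this prefix divides $U$ into two nonempty sets $U_1^j$ and $U_2^j$.

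\begin{definition}
A skeleton $H$ is a family of labelled subsets of $S$ obtained as follows. The set $S$ receives a label $j_S\in\{0,1,\ldots,p\}$. Whenever a set $U$ receives a label $j_U=j\geq1$, each of $U_1^j$ and $U_2^j$ that has at least two elements receives a label in turn.
\end{definition}

The label $0$ stands for stopping. By induction on $m$, a skeleton has at most $m-1$ members. It is determined by the list of its labels in depth-first order, padded with zeros to length $m-1$. Hence there are at most $(p+1)^{m-1}$ skeletons.

For a skeleton $H$ and a coordinate $j$, let $E_j(H)$ be the set of vectors $(e_U)_{U\in H}$ of nonnegative integers such that, for every $U\in H$,
\begin{equation}
\label{constraint}
\sum_{V\in H:\,V\supseteq U}e_V+\#\{V\in H:V\supsetneq U,\ j_V=j\}\leq c_j(U),\quad\text{with equality if }j_U=j.
\end{equation}
With one variable $y_U$ for each $U\in H$, define the polynomial
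\[
g_{H,j}(y)=\sum_{e\in E_j(H)}\ \prod_{U\in H}\frac{(\lambda_jy_U)^{e_U}}{e_U!}.
\]
Next, for a vector $h=(h_U)_{U\in H}$ of nonnegative integers, put $h!=\prod_Uh_U!$ and
\[
\kappa_U=k(A)+\sum_{V\in H:\,V\supsetneq U}(h_V+1),\qquad
\omega_H(h)=\prod_{U\in H}\Big\{\chi_U(\kappa_U+h_U)\prod_{k=\kappa_U}^{\kappa_U+h_U-1}(1-\rho_k)w_k(|U|,0)\Big\}.
\]
Here $\chi_U(k)=\rho_k$ if $j_U=0$, and $\chi_U(k)=(1-\rho_k)\lambda_jw_k(|U_1^j|,|U_2^j|)$ if $j_U=j\geq1$. We write $[y^h]$ for the coefficient of $\prod_Uy_U^{h_U}$.

\begin{lemma}
\label{lem_gf}
With this notation,
\begin{equation}
\label{gf}
Z(A)=\sum_H\sum_h\omega_H(h)\;h!\;[y^h]\prod_{j=1}^pg_{H,j}(y).
\end{equation}
\end{lemma}

\begin{proof}
Expand~(\ref{recursion}) until every remaining region has at most one sample. This writes $Z(A)$ as a finite sum over trees rooted at $A$ in which each node with two or more samples is either stopped or cut. The weight of a tree is the product of $\rho_k$ over its stopped nodes and of $(1-\rho_k)\lambda_jw_k(\cdot,\cdot)$ over its cut nodes.

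Consider a node with sample set $U$, $|U|\geq2$, and suppose that the way to it from $A$ includes $d$ cuts along coordinate $j$. Then $d\leq c_j(U)$. A further cut along $j$ is idle if $d<c_j(U)$, and it separates $U$ into $U_1^j$ and $U_2^j$ if $d=c_j(U)$. The nodes with sample set $U$ thus form a path of idle cuts, which ends in a stop or in a separating cut. Label $U$ by $0$ in the first event, and by the coordinate of the separating cut in the second. This produces a skeleton $H$. For $U\in H$, let $\pi_U$ be the word that lists the coordinates of the idle cuts on the path of $U$. The skeleton and the words determine the tree.

Conversely, fix a skeleton $H$ and arbitrary words $(\pi_U)_{U\in H}$. Let $e_{jU}$ be the number of occurrences of $j$ in $\pi_U$. For $e=(e_{jU})_{U\in H}$, the left side of~(\ref{constraint}) counts the cuts along $j$ on the way from $A$ to the last node of the path of $U$. Apply the previous paragraph inductively, from $S$ downwards. All cuts in $\pi_U$ are idle exactly when the inequality in~(\ref{constraint}) holds for every $j$. If $j_U\geq1$, the final cut then separates $U$ exactly when equality holds for $j=j_U$. So the words come from a tree if and only if $(e_{jU})_{U\in H}\in E_j(H)$ for each $j$. This condition does not involve the order of the letters, and it constrains each coordinate separately.

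Let $h_U=\sum_je_{jU}$. The path of $U$ starts at level $\kappa_U$. Since $w_k(|U|,0)=w_k(0,|U|)$, the tree has weight $\omega_H(h)\prod_{j,U}\lambda_j^{e_{jU}}$. There are $h!/\prod_{j,U}e_{jU}!$ families of words with the given letter counts. Summing over the counts and the skeletons gives~(\ref{gf}).
\end{proof}

\begin{example}
Take two samples that share exactly one leading digit in every coordinate, with constant $\rho$ and $\alpha$ and with $\lambda_j=1/p$. They lie together in $2^p$ regions. The product in~(\ref{gf}) is $(1+y/p)^p$ for the label $0$, and $(y/p)(1+y/p)^{p-1}$ for any other label. This leaves a sum of $p+1$ terms:
\[
Z(\Omega)=\sum_{h=0}^p\frac{p!}{(p-h)!\,p^h}\{(1-\rho)w(2,0)\}^h\Big\{\rho+(1-\rho)w(1,1)\frac hp\Big\}.
\]
\end{example}

\begin{lemma}
\label{lem_cost}
Formula~(\ref{gf}) can be evaluated in $O\{(2pL)^{2m}\}$ operations, where $m=n(A)$.
\end{lemma}

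\begin{proof}
Constructing a skeleton and its numbers $c_j(U)$ takes $O(m^2pL)$ operations. Each $g_{H,j}$ has at most $m-1$ variables and degree less than $L$ in each of them. It is found by testing at most $L^{m-1}$ vectors, at cost $O(m^2)$ each. Every partial product of these polynomials has at most $(pL)^{m-1}$ coefficients, so multiplying them in succession costs $O\{mp(pL)^{m-1}L^{m-1}\}$. Each of the at most $(pL)^{m-1}$ factors $\omega_H(h)h!$ costs $O(m^2pL)$. One skeleton therefore costs $O(m^2p^mL^{2m-1})$. There are at most $(2p)^{m-1}$ skeletons, and $m^2\leq2^{m+1}$.
\end{proof}

The Generating-Function Optional \polya{} Tree (GF-OPT) algorithm with threshold $r\geq1$ works as follows. If $n(A)>r$, it computes $Z(A)$ from~(\ref{recursion}) and caches the value. If $2\leq n(A)\leq r$, it uses~(\ref{gf}) and makes no recursive call. If $n(A)\leq1$, it returns $1$. After computing $Z(\Omega)$ it grows the partition tree, obtaining the values it needs in the same way. The NI-OPT algorithm of \citet{Jiang} also ends the recursion at regions with few samples, but it substitutes a uniform approximation there. GF-OPT is exact for every $r$.

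The threshold need not be supplied. In rounds $i=1,2,\ldots$, run each threshold $r\leq i$ for $2^{i-r}$ steps, and halt when some run finishes. If the tree is drawn at random, all runs use the same random numbers, so they have the same output. For every $r$, this schedule costs at most $O(2^r)$ times as much as threshold $r$ alone. When no threshold is named, GF-OPT refers to this schedule.

\section{Time complexity analysis for GF-OPT}
\label{sec_time}

We first bound the cost on an arbitrary sample, in terms of $L$ and
\[
W_r=\sum_{A:\,n(A)>r}n(A).
\]

\begin{lemma}
\label{lem_det}
GF-OPT with threshold $r$ performs exact inference in $O\{(2pL)^{2r+2}(n+W_r)\}$ operations.
\end{lemma}

\begin{proof}
At a region with $n(A)>r$, forming the sample lists of its $2p$ halves costs $O(pn(A))$. By~(\ref{depth}), each half is described by a string of length $O(pL)$, so it can be looked up in a trie in $O(pL)$ operations. A half with at most $r$ samples costs $O\{(2pL)^{2r}\}$ by Lemma~\ref{lem_cost}. Apart from recursive calls, the region thus costs $O\{n(A)(2pL)^{2r+1}\}$, and it is processed once. This gives $Z(\Omega)$ within the stated bound, and leaves every region with more than $r$ samples in the cache.

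The same bound per region applies when the partition tree is grown. Its nodes with two or more samples occupy at most $pL$ levels, and nodes of equal level are disjoint. Their counts therefore add up to at most $npL$.
\end{proof}

Taking $r=n$ gives $O\{n(2pL)^{2n+2}\}$ for every sample, which is polynomial in $p$ and $L$ for fixed $n$. At the other extreme, suppose that no region beyond level $\ell$ holds two samples. This is what cases 1 and 3 of \citet{Jiang} entail, with $\ell=\lfloor\log_{1/t}n\rfloor$ and $\ell=\lfloor n/c\rfloor$. Then $L\leq\ell+1$ and $W_1\leq n\binom{p+\ell}{\ell}$. So, up to polynomial factors, the threshold $r=1$ replaces the factor $p^\ell$ in their bounds by $\binom{p+\ell}{\ell}$. That gain comes from caching alone. Larger thresholds are needed because, by Lemma~\ref{lem_exp}, the supposition fails in high dimension.

From now on the samples are drawn independently from a distribution $P$. We consider the population versions of the first two cases of \citet{Jiang}:
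\begin{enumerate}
\item $P(A)\leq Mt^{k(A)}$ for every region $A$, where $1/2\leq t<1$ and $M\geq1$.
\item $P$ is random, and for every region $A$ and coordinate $j$ the ratio $P(A_1^j)/P(A)$ is uniform on $(0,1)$ and independent of $P(A)$. The samples are independent given $P$.
\end{enumerate}
Case 1 holds with $M=1$ if no half of a region carries more than a fraction $t$ of its mass. It holds with $t=1/2$ for every density bounded by $M$. By H\"older's inequality it also holds for every density $f\in L^\gamma$, $\gamma>1$, with $M=\|f\|_\gamma$ and $t=2^{1/\gamma-1}$. It requires neither smoothness nor independence of the coordinates. An example of case 2 is a product of $p$ independent \polya{} trees with uniform splits. In case 2, induction on the level gives
\begin{equation}
\label{moments}
\E\,P(A)^s=(1+s)^{-k(A)},\qquad s>0.
\end{equation}

The quantities $L$ and $W_r$ are dependent, and the next lemma separates them. In its statement we set $M=1$ and $t=2/3$ for case 2.

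\begin{lemma}
\label{lem_L}
In both cases there are almost surely no ties. There is a constant $C$, depending only on $t$, such that for all $q,r\geq1$,
\[
\E\{L^q(n+W_r)\}\leq3L_0^q(n+\E W_r),\qquad L_0=C\{(p+q)^2+\log(Mn)\}.
\]
\end{lemma}

\begin{proof}
Two given samples share their first $l$ digits in a given coordinate with probability at most $Mt^l$. In case 2 this probability is $2^l3^{-l}$, by~(\ref{moments}). Hence $\Pr(L>l)\leq pn^2Mt^l$, which also rules out ties.

Each sample lies in one region of each shape, so~(\ref{depth}) gives $n+W_r\leq2nL^p$. If $C$ is large, then for all $l>L_0$ we have $pn^2M\leq t^{-l/3}$ and, using $\ln l\leq\sqrt l$, also $l^{p+q}\leq t^{-l/3}$. The event $L>L_0$ therefore contributes at most
\[
2n\sum_{l>L_0}l^{p+q}\,pn^2Mt^{l-1}\leq2n\sum_{l>L_0}t^{l/3-1}\leq2n
\]
to the expectation, again for large $C$. Its complement contributes at most $L_0^q(n+\E W_r)$.
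\end{proof}

\begin{theorem}
\label{thm_main}
For all $n\geq2$ and $p\geq1$, the expected number of operations used by GF-OPT for exact inference is at most
\begin{align}
&n\binom{p+\ell}{\ell}(2p\ell)^{C\log(2+p/\ell)},\quad \ell=\lceil\log_{1/t}(Mn)\rceil,&&\text{in case 1},\label{bound1}\\
&n\exp\big\{C\sqrt{p\log(np)}\big\}&&\text{in case 2}.\label{bound2}
\end{align}
The constant $C$ depends only on $t$ in case 1 and is absolute in case 2. In particular, in case 1 with $t$ fixed and $M\leq n^{O(1)}$, the expected cost is
\begin{equation}
\label{bound3}
(np)^{O(\log(2+p/\log n))},
\end{equation}
and it is $n^{1+o(1)}$ when $p=o(\log n)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Combine Lemma~\ref{lem_det} with Lemma~\ref{lem_L} for $q=2r+2$. For every $r$, the expected cost is
\begin{equation}
\label{master}
O\big\{(4pL_0)^{2r+2}(n+\E W_r)\big\},\qquad L_0=O\{(p+r)^2+\log(Mn)\},
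\end{equation}
where the factor $2^r$ for the schedule has been included.

For case 1, choose $r=\lceil\log_{1/t}(2+2p/\ell)\rceil$, so that $t^r(1+p/\ell)\leq1/2$. Fix a sample $x_i$ and a shape of level $k$. Given $x_i$, the region of this shape containing $x_i$ holds at least $r$ other samples with probability at most $(nMt^k)^r\leq t^{r(k-\ell)}$. Let $\nu_k=\binom{k+p-1}{k}$ be the number of shapes of level $k$. For $k\geq\ell$ we have $\nu_{k+1}/\nu_k=(k+p)/(k+1)\leq1+p/\ell$. Therefore
\[
\E W_r\leq n\sum_{k=0}^{\ell}\nu_k+n\sum_{k>\ell}\nu_kt^{r(k-\ell)}
\leq n\binom{p+\ell}{\ell}+n\nu_\ell\sum_{i\geq1}2^{-i}\leq2n\binom{p+\ell}{\ell}.
\]
Moreover $r=O\{\log(2+p/\ell)\}=O(p)$ and $\log(Mn)\leq\ell$, so $L_0=O(p^2\ell)$. Substituting in~(\ref{master}) gives~(\ref{bound1}).

For case 2, let $0<s\leq r$. For any region $A$,
\[
\E\big[n(A)\mathbf 1\{n(A)>r\}\mid P\big]\leq nP(A)\min\{1,(nP(A))^r\}\leq(nP(A))^{1+s}.
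\]
Each shape of level $k$ has $2^k$ regions. Summing over all shapes and using~(\ref{moments}),
\[
\E W_r\leq n^{1+s}\Big\{\sum_{k\geq0}\Big(\frac2{2+s}\Big)^k\Big\}^p=n^{1+s}\Big(1+\frac2s\Big)^p\leq n\exp\Big(s\ln n+\frac{2p}s\Big).
\]
Take $s=\sqrt{p/\ln(np)}$ and $r=\lceil s\rceil$. Then $\E W_r\leq n\exp\{3\sqrt{p\ln(np)}\}$ and $L_0=O(p^2\log n)$. The logarithm of $(4pL_0)^{2r+2}$ is
\[
O\{(s+1)(\log2p+\log\log2n)\}=O\{\sqrt{p\ln(np)}\},
\]
which gives~(\ref{bound2}).

Finally, if $t$ is fixed and $M\leq n^{O(1)}$, then $\ell=\Theta(\log n)$. The inequality $\binom{p+\ell}{\ell}\leq\{e(1+p/\ell)\}^\ell$ gives~(\ref{bound3}). When $p=o(\log n)$ we use instead $\binom{p+\ell}{\ell}\leq\{e(1+\ell/p)\}^p=n^{o(1)}$, and the last factor in~(\ref{bound1}) is at most a fixed power of $\log n$.
\end{proof}

The bound~(\ref{bound3}) also holds for bit operations. Suppose that $\lambda_j=1/p$ and that $\rho_k=\rho$ and $\alpha_k=\alpha$ are rationals with $(np)^{O(1)}$ bits. The node weights in the proof of Lemma~\ref{lem_gf} are then at most $2^n$ and have a common denominator with $(np)^{O(1)}$ bits. Each $Z(A)$ is a sum of at most $(p+1)^{npL}$ products of at most $npL$ such weights, and each $\omega_H(h)$ that is needed is a product of at most $npL$ similar factors. The coefficient of $y^h$ in a partial product of the $g_{H,j}$ is at most $1$, and its denominator divides $h!\,p^{\sum_Uh_U}$. All numbers therefore have $(npL)^{O(1)}$ bits. The extra power of $L$ is covered by increasing $q$ by a constant in Lemma~\ref{lem_L}.

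In fixed dimension, the power of the logarithm in~(\ref{bound1}) can be reduced by starting the computation at the level where the counts become small.

\begin{proposition}
\label{prop_fixed}
Fix $p$ and $M$, and let $P$ have a density bounded by $M$. Then $Z(A)$ can be computed for all regions with $n(A)\geq2$ in an expected $O(n\log^{p-1}n)$ operations.
\end{proposition}

\begin{proof}
Let $k_0=\lceil\log n\rceil$. For each of the $O(k_0^{p-1})$ shapes of level $k_0$, distribute the samples among its $2^{k_0}\leq2n$ regions according to their leading digits, in $O(n)$ operations. Run the cached recursion from each of these regions. The cache is a single hash table, in which a region is identified by its shape and the least index of a sample in it. A region with $n(A)\geq2$ then costs $O(n(A))$ in expectation over the hashing. As in the proof of Theorem~\ref{thm_main}, the expected sum of these counts is at most
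\[
n\sum_{k\geq k_0}\nu_k\,nM2^{-k}=O(nk_0^{p-1}).
\]
There are $\sum_{k<k_0}\nu_k2^k=O(nk_0^{p-1})$ regions of smaller level. Process them in decreasing order of level, obtaining $n(A)$ as the sum of the counts of two halves and $Z(A)$ from~(\ref{recursion}). Each takes $O(1)$ operations.
\end{proof}

For $p=1$ this is linear in $n$, in agreement with \citet{Hutter}.

\section{Lower bound for exact inference}
\label{sec_lower}

We now ask whether~(\ref{bound3}) could be replaced by a polynomial. Let $Q$ be the least power of two with $Q\geq np$, and consider the prior with parameters
\begin{equation}
\label{prior}
\rho_k=\rho=\frac{pQ+1}{2pQ+1},\qquad\alpha_k=\alpha=\frac{Q+1}{2Q},\qquad\lambda_j=\frac1p.
\end{equation}
Both $\rho$ and $\alpha$ are within $1/(np)$ of $1/2$ and have $O(\log(np))$ bits, so the upper bound applies to this prior in the bit model. In this section we write $Z(\bx)$ for $Z(\Omega)$, to show its dependence on the samples.

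Partition $\{1,\ldots,n\}$ into nonempty groups $R_1,\ldots,R_a$ and $\{1,\ldots,p\}$ into nonempty groups $S_1,\ldots,S_m$. The $am$ sets $R_u\times S_v$ are called \emph{blocks}. Let $G\subseteq\{1,\ldots,n\}\times\{1,\ldots,p\}$ be a bipartite graph. A \emph{biclique} of $G$ is a pair $(I,J)$ such that $I$ has exactly one element from each $R_u$, $J$ has exactly one element from each $S_v$, and $I\times J\subseteq G$. Let $b(G)$ be the number of bicliques.

For a set $D$ of blocks, let $\bx^D$ be obtained from $\bx$ by flipping the first binary digit of $x_{ij}$ for every $(i,j)\in G$ that lies in a block of $D$. If $\bx$ consists of independent uniform samples, then so does each $\bx^D$.

Let $\Zt$ be the ring of rationals with odd denominator. Its units are the ratios of odd integers. We write $z\equiv z'\pmod d$ when $z-z'\in d\Zt$.

\begin{lemma}
\label{lem_cong}
Let $a$ be even, let $2m+a\leq\log Q$, and suppose that no $\bx^D$ has ties. Put $\Gamma=Q^{m+a/2}\,2^{m+a-1}\,m!$. Under the prior~(\ref{prior}),
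\[
\sum_D(-1)^{|D|}Z(\bx^D)\equiv\Gamma\,b(G)\pmod{2\Gamma},
\]
where the sum runs over all $2^{am}$ sets of blocks.
\end{lemma}

\begin{proof}
Let $\xi=2\theta-1$ with $\theta\sim\mathrm{Beta}(\alpha,\alpha)$, so that $w(n_1,n_2)=\E(1+\xi)^{n_1}(1-\xi)^{n_2}$. The odd moments of $\xi$ vanish, and since $\xi^2\sim\mathrm{Beta}(1/2,\alpha)$,
\[
\E\,\xi^{2k}=\prod_{i=1}^k\frac{2i-1}{2\alpha+2i-1}=Q^k\prod_{i=1}^k\frac{2i-1}{2iQ+1}.
\]
Thus $\E\,\xi^{2k}$ is $Q^k$ times a unit. Likewise $(1-\rho)/p$ is $Q$ times a unit, and $\rho$ is a unit. By~(\ref{recursion}), every $Z(A)$ lies in $\Zt$.

We first truncate the recursion. Let $K=m+a/2+1$. Define $Z_K(A)=1$ at level $K$, and define $Z_K(A)$ by~(\ref{recursion}) for every region of smaller level. The function $Z$ satisfies~(\ref{recursion}) at every region, including those with $n(A)\leq1$, and each cut contributes a factor $Q$. Induction from level $K$ to the root gives $Z(A)\equiv Z_K(A)\pmod{Q^{K-k(A)}}$. Hence $Z(\bx)\equiv Z_K(\bx)\pmod{Q^K}$.

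Next we expand $Z_K(\bx)$. Identify a partition tree $\cT$ of depth at most $K$ with its set of cut nodes. Its prior weight $\pi(\cT)$ is $\{(1-\rho)/p\}^{|\cT|}$ times a factor $\rho$ for each leaf of level less than $K$. For $A\in\cT$, let $\psi_A$ equal $1$ on the lower half of $A$, $-1$ on the upper half, and $0$ outside $A$. The factor $w$ at this node is $\E\prod_i\{1+\xi\psi_A(x_i)\}$. Multiplying out,
\begin{equation}
\label{expansion}
Z_K(\bx)=\sum_{\cT}\ \sum_{(I_A)_{A\in\cT}}\Big\{\pi(\cT)\prod_{A\in\cT}\E\,\xi^{|I_A|}\Big\}\prod_{A\in\cT}\prod_{i\in I_A}\psi_A(x_i),
\end{equation}
where each $I_A$ ranges over the subsets of $\{1,\ldots,n\}$ of even size. Neither the ranges of summation nor the coefficients in braces depend on $\bx$. Each coefficient is a unit times $Q^{|\cT|+\sum_A|I_A|/2}$, and the product following it is an integer.

Now apply the alternating sum over $D$ to one term of~(\ref{expansion}). The term involves only the entries $x_{ij}$ with $i\in I=\bigcup_AI_A$ and $j\in J$, where $J$ is the set of coordinates cut in $\cT$. If $I\times J$ misses some block, then flipping that block has no effect and the alternating sum is zero. Otherwise $|\cT|\geq m$ and $\sum_A|I_A|\geq a$. If either inequality is strict, the coefficient is divisible by $Q^K$.

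In the remaining terms, $I$ and $J$ have exactly one element from each group. Each coordinate of $J$ is cut once, and each $i\in I$ belongs to exactly one $I_A$. Every block contains a single pair of $I\times J$. So the alternating sum vanishes unless $I\times J\subseteq G$ and the term depends on every $x_{ij}$ with $(i,j)\in I\times J$. The function $\psi_A$ involves at most $k(A)+1$ coordinates. Hence $I_A$ can be nonempty only if $k(A)=m-1$. Since $|\cT|=m$, the cut nodes must then form a path, and $I_A=I$ for its last node $A$.

For a given biclique $(I,J)$ there are $m!\,2^{m-1}$ such trees. They are specified by an ordering $j_1,\ldots,j_m$ of $J$ and by signs $\eta_1,\ldots,\eta_{m-1}$ that say which half is cut next. All their leaves have level less than $K$, so all have the same coefficient $\{(1-\rho)/p\}^m\rho^{m+1}\E\,\xi^a$, which is a unit times $Q^{m+a/2}$. Let $\sigma_{ij}=1$ if $x_{ij}<1/2$ and $\sigma_{ij}=-1$ otherwise. Then
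\[
\prod_{i\in I}\psi_A(x_i)=\prod_{i\in I}\Big\{\sigma_{ij_m}\prod_{v<m}\frac{1+\eta_v\sigma_{ij_v}}2\Big\}.
\]
The alternating sum replaces each of these $am$ factors $F(\sigma)$ by $F(\sigma)-F(-\sigma)$. Because $a$ is even, the signs $\eta_v$ cancel, and the result is $2^a\prod_{(i,j)\in I\times J}\sigma_{ij}$. Consequently, for some unit $\zeta$,
\[
\sum_D(-1)^{|D|}Z(\bx^D)\equiv\zeta\,\Gamma\sum_{\text{bicliques }(I,J)}\ \prod_{(i,j)\in I\times J}\sigma_{ij}\pmod{Q^K}.
\]
The power of two dividing $m!$ is at most $2^{m-1}$, and $2^{2m+a}$ divides $Q$. So $2\Gamma$ divides $Q^K$ in $\Zt$. Since $\pm\zeta\equiv1\pmod2$, the lemma follows.
\end{proof}

Consider any algorithm, possibly randomized, that reads the digits of the samples on demand and returns the exact fraction $Z(\bx)$ under the prior~(\ref{prior}). Let $T(n,p)$ be its expected number of bit operations on $n$ independent uniform samples.

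\begin{theorem}
\label{thm_lower}
There are an absolute constant $C_0$ and a randomized procedure with the following property. Given any graph $G$ as above, with $a$ even and $2m+a\leq\log(np)$, with probability at least $2/3$ the procedure decides correctly whether $b(G)>0$ within $\{2^{am}np\,T(n,p)\}^{C_0}$ steps.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Draw uniform samples $\bx$, generating and storing their digits as they are requested. Almost surely no $\bx^D$ has ties. By Lemma~\ref{lem_cong}, $2^{am}$ calls to the algorithm give the parity of $b(G)$. The input of each call is uniformly distributed.

We pass from parity to existence as in \citet{BBB}. Form $G'$ by keeping each edge of $G$ independently with probability $1/2$. If $b(G)=0$, then $b(G')=0$. Otherwise fix a biclique of $G$ and condition on all edges outside it. The parity of $b(G')$ is then a multilinear polynomial over $\mathbb F_2$ in the remaining $am$ edge indicators, and their product has coefficient $1$. A nonzero multilinear polynomial is nonzero at some point, so $b(G')$ is odd with probability at least $2^{-am}$.

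Make $2^{am+1}$ independent trials, and answer yes if some parity is odd. The error probability is at most $e^{-2}$. By Markov's inequality, with probability at least $0.9$ all the calls together take at most $20\cdot4^{am}T(n,p)$ steps. The remaining work is polynomial in this number and in $np$.
\end{proof}

\begin{corollary}
\label{cor_lower}
\begin{enumerate}
\item If $T(n,p)\leq(np)^{O(1)}$, then a $k$-clique in a graph on $N$ vertices can be detected by a bounded-error randomized algorithm in time $2^{O(k^2)}N^{O(1)}$.
\item Let $p=p(n)$ be computable in time polynomial in $n$, with $p/\log n\to\infty$, $p\leq n^{O(1)}$ and $p(n+1)=O(p(n))$. Let $\epsilon\in(0,1/4]$ be rational. If
\[
T(n,p)=O\big(n^{\epsilon^2\log(p/\log n)}\big),
\]
then 3-SAT with at most $N$ variables and $N$ clauses has a bounded-error randomized algorithm with running time $O(2^{13C_0\epsilon N})$.
\end{enumerate}
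\end{corollary}

\begin{proof}
For part 1, we may assume that $k$ is even, by adding a vertex adjacent to all others if necessary. Take $a=m=k$ and $n=p=4^kN$. Place a copy of the vertex set in each group, and leave the other elements isolated. Join a vertex in $R_u$ to a vertex in $S_v$ if $u=v$ and they are equal, or if $u\neq v$ and they are adjacent. Bicliques correspond to ordered $k$-cliques, and Theorem~\ref{thm_lower} applies.

For part 2, write $\beta=\log(p/\log n)$ and $\Lambda(n)=\beta\log n$. Our assumptions give $\beta\to\infty$ and $\Lambda(n+1)\leq(1+o(1))\Lambda(n)$. Choose the least $n\geq2$ with $\Lambda(n)\geq2N/\epsilon$. For large $N$ we then have $\Lambda(n)\leq3N/\epsilon$ and $np=2^{o(N)}$. Put
\[
m=\lceil\epsilon\log n\rceil,\qquad a=2\lceil\epsilon\beta\rceil,
\]
and make the groups as equal in size as possible. Then $N/m\leq\beta/2$ and $N/a\leq(\log n)/4$. For large $N$ we also have $2m+a\leq\log(np)$.

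Divide the variables into $m$ sets of size at most $\lceil N/m\rceil$. Represent each assignment to the $v$-th set by an element of $S_v$. There is room for this, because $2^{\beta/2+1}\leq\lfloor p/m\rfloor$ for large $N$. Divide the clauses into $a$ sets of size at most $\lceil N/a\rceil$. Represent by an element of $R_u$ each assignment to the variables occurring in the $u$-th set of clauses that satisfies those clauses. There are at most $8^{N/a+1}\leq8n^{3/4}\leq\lfloor n/a\rfloor$ of these for large $N$. Join two representatives when their assignments agree on their common variables, and leave the other elements isolated. The bicliques then correspond to the satisfying assignments of the formula.

The construction takes time $2^{o(N)}$. For large $N$ we have $am\leq3\epsilon^2\Lambda(n)\leq9\epsilon N$, and $T(n,p)=O(2^{3\epsilon N})$. Theorem~\ref{thm_lower} gives the claim.
\end{proof}

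Both implications are unconditional. Part 1 rules out polynomial expected time unless the clique problem is fixed-parameter tractable by randomized algorithms. Part 2 gives a quantitative bound under the randomized exponential time hypothesis, which asserts that, for some $\delta>0$, 3-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{\delta N})$. By the sparsification lemma of \citet{IPZ}, this is equivalent to the same assertion for formulas with at most $N$ variables and $N$ clauses. Under this hypothesis, Theorem~\ref{thm_main} and Corollary~\ref{cor_lower} show that the best exponent of $n$ for exact inference on uniform samples has order $\log(p/\log n)$, for every sequence $p(n)$ covered by part 2. Thus the expected cost is polynomial for $p=O(\log n)$, and it is not polynomial along any of these faster-growing sequences.

\section{Discussion}
\label{sec_disc}

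The exponential cost of the OPT recursion comes from regions that hold only a few samples. Their contribution can be summed exactly, because the constraints on idle cuts separate over the coordinates. In case 1, the expected total count of the remaining regions is at most twice the total count of all regions up to level $\ell$. Up to the last factor in~(\ref{bound1}), the infinite tree therefore obeys the same cost bound as a tree truncated at level $\ell$.

The algorithm uses the facts that $\rho(A)$ and $\alpha(A)$ depend only on the level of $A$, and that $\lambda_j$ does not depend on $A$. Some restriction of this kind is necessary. If every region had its own parameters, Lemma~\ref{lem_exp} shows that exponentially many of them would enter the marginal likelihood.

Our results are theoretical. We have not implemented GF-OPT or optimized the constants in the exponents, and we make no claim about the dimension at which it overtakes caching in practice. Two questions remain open. First, the lower bound relies on the arithmetic of the parameters~(\ref{prior}). It applies to every algorithm that accepts $\rho$ and $\alpha$ as inputs, but we have not proved it for the single choice $\rho=\alpha=1/2$, or for approximate inference. Second, when $p$ grows faster than every power of $n$, the bound~(\ref{bound3}) is $p^{O(\log p)}$, and we do not know whether $p^{O(\log n)}$ is attainable.

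\end{document}
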